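# Fully Disintegrated Generalization Bounds based on a Pathwise Pinsker Inequality and an Application to Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haghifam, Negrea, Khisti, Roy and Dziugaite (2020) tighten conditional mutual information bounds by moving expectations outside a square root. In their bound for iterative algorithms one expectation stays inside, namely the one over the trajectory. We ask whether it can be moved as well. We show that it can, at the price of a factor that is exactly $\sqrt2$. This follows from a pathwise form of Pinsker's inequality: the total variation distance between two processes is at most the expected square root of the sum of their one-step KL divergences. We then determine, up to a universal constant, the best bound that can be formed from the one-step laws met along a run. It matches the advantage of the optimal membership test on the trajectory up to a logarithmic factor, whereas the original bound can be as large as the square root of that advantage. Finally, we apply these results to Langevin dynamics. There, moving the expectation with no change of constant gives a false inequality, and the exact price for the undiscounted bound is $1.3069\ldots$

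## 1 Introduction

Let $S=(Z_1,\dots,Z_n)$ be drawn IID from a distribution $\mathcal D$ on $\mathcal Z$, and let $\ell:\mathcal Z\times\mathcal W\to[0,1]$ be a loss. An *iterative algorithm* starts at a fixed $W_0$, draws each of $W_1,\dots,W_T$ from a law determined by $S$ and the earlier iterates, and returns $W_T$. A random initialization counts as a step that ignores $S$. With $Z\sim\mathcal D$ a fresh point, the expected generalization error is
$$
\mathrm{EGE}=\mathbb E\Big[\ell(Z,W_T)-\frac1n\sum_{i=1}^n\ell(Z_i,W_T)\Big].
$$

Russo and Zou [17] and Xu and Raginsky [22] bounded this quantity by the square root of a mutual information, and Pensia et al. [14] applied their bound to noisy, iterative algorithms. Because the square root is concave, such bounds improve whenever an average is moved outside it. Bu et al. [3] did this for the index of the training point, and Negrea et al. [13] did it for the data.

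Haghifam et al. [7] carried this program into the supersample setting of Steinke and Zakynthinou [19]. Let $\tilde Z=(Z_{u,i})$ be a $2\times n$ array of IID points. Independently, let $U$ be uniform on $\{1,2\}^n$ and $J$ uniform on $[n]$, and put $Z_i=Z_{U_i,i}$. Given $\mathcal G=\sigma(\tilde Z,U_{J^c},J)$, the trajectory has two candidate laws $Q^1$ and $Q^2$, one for each value of $U_J$. Write $Q=Q^{U_J}$. A *prior* is any $\mathcal G$-measurable law $P$ on trajectories. Let $Q_{t|}$ and $P_{t|}$ be the laws of step $t$ given the earlier iterates, and let
$$
K=\sum_{t=1}^T\mathrm{KL}(Q_{t|}\,\|\,P_{t|})
$$
be the divergence accumulated along the run.

**Theorem 1.1** ([7, Thm. 3.7 and Lem. 4.1]). *For every prior,*
$$
\mathrm{EGE}\le\mathbb E\sqrt{2\,\mathbb E^{\tilde Z,U,J}K}.
$$

The average over the algorithm's own noise is still inside the root, and this has a cost. If the algorithm depends on its data only when the noise falls in an event of probability $p$, the bound charges $\sqrt p$ for it. The other averages were moved by conditioning, which does not help here: given the noise, the run is deterministic and typically reveals $U_J$ completely. We therefore ask:

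> Is there a constant $c$ such that $\mathrm{EGE}\le c\,\mathbb E\sqrt{2K}$ for all algorithms and priors? What is the least such $c$, and how tight can a bound of this kind be?

The same inner expectation appears in the bounds of [1, 12, 13]. It also appears in the work of Rodríguez-Gálvez et al. [15], who extend [7] to minibatches and mixture priors. Wang et al. [21] avoid square roots by using total variation when each point is used once, but return to the KL chain rule when points are reused. Beiglböck and Zona [2] prove a Pinsker inequality for processes that strengthens the distance on the left and keeps the total divergence on the right.

Our methods come from martingale theory. Kabanov et al. [9] bound total variation through the mean or the tails of the Hellinger process. Lenglart's domination inequality [11] can be used to derive our Theorem 2.1 with a worse constant. The sharp form is a nonlinear counterpart of Wang's inequality for the conditional square function [20], and we borrow from this literature the device of normalizing by a predictable scale. Section 3 is modeled on decoupling for tangent sequences [6, 8], Klass's estimate for sums of independent variables [10], and Burkholder's weak-type argument [4]. The constant $1.3069\ldots$ is due to Davis [5], whose inequality we use in Section 4.

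### 1.1 Contributions

1. We prove a pathwise Pinsker inequality with the optimal constant. It gives $c=\sqrt2$ in the question above, and this value is optimal for every $n$.
2. We prove a two-sided decoupling inequality for total variation. It yields a bound that needs no prior and that no prior can beat by more than a constant factor.
3. We show that this bound determines the optimal membership advantage up to a logarithmic factor, and that the logarithm is necessary.
4. For Langevin dynamics, we move the last expectation in the hypothesis-testing bound of [7], show that this cannot be done for free, and find the exact price for the undiscounted bound.

### 1.2 Definitions from Probability and Information Theory

All spaces are standard Borel and logarithms are natural. We write $\mathbb E^Y$ for conditional expectation, $Q[f]=\int f\,dQ$, $x\wedge y=\min(x,y)$, and $\mathrm{TV}(Q,P)=\sup_A|Q(A)-P(A)|$.

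A law on trajectories is always specified by its kernels, which are defined at every history. Densities of kernels are chosen jointly measurable. We let $\mathcal F_t$ be generated by the trajectory up to time $t$. A quantity indexed by $t$ is *predictable* if it is $\mathcal F_{t-1}$-measurable.

The *membership advantage* of the trajectory is
$$
\mathrm{Adv}=\mathbb E\,\mathrm{TV}(Q^1,Q^2).
$$
The best guess of $U_J$ from $\mathcal G$ and the trajectory is correct with probability $(1+\mathrm{Adv})/2$. The function $f(w)=\ell(Z_{2,J},w)-\ell(Z_{1,J},w)$ takes values in $[-1,1]$, which gives the standard bound (cf. [16])
$$
\mathrm{EGE}=\tfrac12\,\mathbb E\big[Q^1[f(W_T)]-Q^2[f(W_T)]\big]\le\mathrm{Adv}.\tag{1}
$$

## 2 A Pathwise Pinsker Inequality

Pinsker's inequality and the chain rule give $\mathrm{TV}(Q,P)\le\sqrt{Q[K]/2}$. Our first result exchanges the expectation and the root. Proofs for this section are in Appendix A.

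**Theorem 2.1.** *For any two laws $Q$ and $P$ on trajectories,*
$$
\mathrm{TV}(Q,P)\le Q\Bigg[\sqrt{\sum_{t=1}^T\mathrm{KL}(Q_{t|}\,\|\,P_{t|})}\Bigg].
$$
*The constant $1$ on the right cannot be reduced.*

By Jensen's inequality, this bound exceeds Pinsker's by at most a factor $\sqrt2$. It can be arbitrarily small even when $\mathrm{KL}(Q\|P)=\infty$. Applying it to $Q^1$ and to $Q^2$ answers the first part of our question.

**Theorem 2.2.** *For every iterative algorithm and every prior,*
$$
\mathrm{EGE}\le\mathrm{Adv}\le\sqrt2\;\mathbb E\sqrt{2K}.
$$
*For every $n$ and every $c<\sqrt2$, there are a learning problem, an algorithm with three states, and a prior for which $\mathrm{EGE}>c\,\mathbb E\sqrt{2K}$.*

**Remark 2.3.** No assumption is made on the noise. Minibatch indices can be included in the state, so the theorem also applies to stochastic gradient Langevin dynamics with the priors of [15].

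## 3 Optimal Bounds based on One-Step Laws

We now turn to tightness. Along a run we meet a sequence of pairs $(Q^1_{t|},Q^2_{t|})$. Freeze these pairs, treat them as independent experiments, and define
$$
V=\mathrm{TV}\Big(\bigotimes_{t=1}^TQ^1_{t|},\ \bigotimes_{t=1}^TQ^2_{t|}\Big).
$$
This is a function of the trajectory. Let $\bar Q=(Q^1+Q^2)/2$, which is the law of the trajectory given $\mathcal G$.

Suppose that a function $\Psi$ of the sequence of pairs satisfies $\mathrm{TV}(Q^1,Q^2)\le\bar Q[\Psi]$ for all $Q^1,Q^2$. Taking kernels that ignore the history shows that $\Psi\ge V$ pointwise. We show that a constant multiple of $V$ is itself such a function. Proofs for this section are in Appendix B.

### 3.1 Decoupling Total Variation

We first give a substitute for $V$ that involves only one-step integrals. Let $q^1_t,q^2_t$ be densities of the two kernels. For $\varepsilon\ge0$, with $0/0=0$, put
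$$
d_t(\varepsilon)=\frac12\int\frac{(q^1_t-q^2_t)^2}{\varepsilon(q^1_t+q^2_t)+|q^1_t-q^2_t|}.
$$
Each $d_t$ is continuous and nonincreasing, so there is a unique $\Lambda\ge0$ with $\sum_{t}d_t(\Lambda)=\Lambda$. Dropping either term in the denominator gives
$$
\Lambda\le\sum_t\mathrm{TV}(Q^1_{t|},Q^2_{t|}),\qquad 
\Lambda^2\le\sum_t\frac12\int\frac{(q^1_t-q^2_t)^2}{q^1_t+q^2_t}.\tag{2}
$$
In particular, $\Lambda$ remains informative when the kernels have different supports, as they do under uniform noise.

**Theorem 3.1.** *For any two laws $Q^1,Q^2$ on trajectories,*
$$
\frac18\sup_{0<\varepsilon\le1}\varepsilon\,\bar Q(\Lambda\ge\varepsilon)\ \le\ \mathrm{TV}(Q^1,Q^2)\ \le\ 6\,\bar Q[\Lambda\wedge1].
$$

**Theorem 3.2 (Decoupling).** *On every trajectory, $V/6\le\Lambda\wedge1\le8V$. Consequently,*
$$
\frac1{48}\sup_{0<\varepsilon\le1}\varepsilon\,\bar Q(V\ge\varepsilon)\ \le\ \mathrm{TV}(Q^1,Q^2)\ \le\ 48\,\bar Q[V].
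$$

Thus, up to constants, the distance between two processes lies between the weak and the ordinary $L^1$ norms of its decoupled version.

### 3.2 Consequences for Generalization

**Corollary 3.3.** *For every iterative algorithm,*
$$
\mathrm{EGE}\le\mathrm{Adv}\le6\,\mathbb E[\Lambda\wedge1]\le48\,\mathrm{Adv}\,\log\frac e{\mathrm{Adv}}.
$$

The priors of [7] learn $U_J$ from the observed increments, so they use more than the sequence of one-step laws. This extra information gains at most a constant factor.

**Theorem 3.4.** *For every iterative algorithm and every prior, $\mathbb E[\Lambda\wedge1]\le8\,\mathbb E\sqrt K$.*

The next result shows that the logarithm in Corollary 3.3 is necessary for every function $\Psi$ as above. It also shows that Theorem 1.1 has no comparable guarantee.

**Proposition 3.5.** *Let $T\ge1$ and $\delta=2^{-T}$. There are a learning problem and an algorithm with*
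$$
\mathrm{EGE}=\mathrm{Adv}=\delta(1-\delta),\qquad \mathbb EV\ge\frac{\delta}{12}\log_2\frac1\delta,
$$
*for which the bound of Theorem 1.1 is at least $\sqrt\delta/6$ for every prior.*

## 4 Generalization Bounds for Langevin Dynamics

Given a surrogate loss $\tilde\ell$ and IID standard Gaussian vectors $\omega_t$, Langevin dynamics (LD) is the recursion
$$
W_{t+1}=W_t-\frac{\eta_t}n\sum_{i=1}^n\nabla\tilde\ell(Z_i,W_t)+\sqrt{\frac{2\eta_t}{\beta_t}}\,\omega_t .
$$
Following [7], let $\zeta_t=\nabla\tilde\ell(Z_{1,J},W_t)-\nabla\tilde\ell(Z_{2,J},W_t)$ be the two-sample incoherence. Let $\Delta Y_t$ be the log-likelihood ratio of $U_J=1$ against $U_J=2$, given $\mathcal G$ and $W_0,\dots,W_t$. For a measurable decision function $\theta:\mathbb R\to[0,1]$, put
$$
\gamma_t=\frac{\beta_t\eta_t\|\zeta_t\|^2}{2n^2},\qquad
\tau=\sum_{t=0}^{T-1}\gamma_t,\qquad
A_\theta=\sum_{t=0}^{T-1}\gamma_t\big(\mathbf 1\{U_J=1\}-\theta(\Delta Y_t)\big)^2.
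$$
The bound of [7, Thm. 4.2] reads
$$
\mathrm{EGE}\le\inf_\theta\mathbb E\sqrt{\mathbb E^{\tilde Z,U,J}A_\theta}.\tag{3}
$$
The undiscounted choice $\theta\equiv1/2$ gives $A_{1/2}=\tau/4$.

Let $\nu=1.3069\ldots$ be the positive zero of
$$
h(y)=e^{y^2/2}-y\int_0^ye^{v^2/2}\,dv .
$$
Proofs for this section are in Appendix C.

**Theorem 4.1.** *For LD, $\mathrm{EGE}\le\mathrm{Adv}$ and:*

*(a)* $\mathrm{Adv}\le\sqrt2\,\inf_\theta\mathbb E\sqrt{A_\theta}$.

*(b)* $\displaystyle \mathrm{Adv}\le\nu\,\mathbb E\sqrt{A_{1/2}}=\frac{\nu}{2\sqrt2\,n}\,\mathbb E\sqrt{\sum_{t=0}^{T-1}\beta_t\eta_t\|\zeta_t\|^2}$.

*(c)* $\frac35\,\mathrm{Adv}\le\mathbb E[\sqrt\tau\wedge1]\le5\,\mathrm{Adv}\log(e/\mathrm{Adv})$.

**Theorem 4.2.** *For every $n$ and every $c<\nu$, there is an instance of LD in $\mathbb R^2$, with a Lipschitz, piecewise linear surrogate and constant $\eta_t$ and $\beta_t$, such that*
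$$
\mathrm{EGE}>c\,\mathbb E\sqrt{A_{1/2}}.
$$

The constant in (b) is therefore optimal, and (3) becomes false if its inner expectation is simply deleted. The optimal constant in (a), which covers all decision functions, lies in $[\nu,\sqrt2]$. We have not determined it.

**Remark 4.3.** The gain over (3) is unbounded already for $T=2$. Take $Z$ uniform on $\{\pm1\}$, $W_0=0\in\mathbb R$, $\eta_t=1$, $\beta_t=2$, and $\tilde\ell(z,w)=-z(w-b)_+$ with $b>0$. Put $p=\mathbb P(\omega_0>b)$. Then $\gamma_0=0$, $\Delta Y_1=0$, and $\gamma_1=(Z_{1,J}-Z_{2,J})^2\mathbf 1\{\omega_0>b\}/n^2$. For every $\theta$, the expectation in (3) equals $\sqrt p/(2n)$. Part (b) gives $\nu p/(2n)$.

**Remark 4.4.** For LD one has exactly $\mathrm{Adv}=\mathbb E|\tanh(\Delta Y_T/2)|$. The purpose of incoherence bounds is to explain this quantity through the sizes of gradients, and (c) shows that they do so up to a logarithm. Our converse inequalities concern the whole trajectory. The last iterate alone may reveal much less.

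## References

[1] A. Banerjee, T. Chen, X. Li, Y. Zhou. Stability based generalization bounds for exponential family Langevin dynamics. *ICML*, 2022.

[2] M. Beiglböck, M. Zona. Pinsker's inequality for adapted total variation. arXiv:2506.22106.

[3] Y. Bu, S. Zou, V. V. Veeravalli. Tightening mutual information based bounds on generalization error. *IEEE J. Sel. Areas Inf. Theory*, 2020.

[4] D. L. Burkholder. Martingale transforms. *Ann. Math. Statist.*, 1966.

[5] B. Davis. On the $L^p$ norms of stochastic integrals and other martingales. *Duke Math. J.*, 1976.

[6] V. H. de la Peña, E. Giné. *Decoupling: From Dependence to Independence*. Springer, 1999.

[7] M. Haghifam, J. Negrea, A. Khisti, D. M. Roy, G. K. Dziugaite. Sharpened generalization bounds based on conditional mutual information and an application to noisy, iterative algorithms. *NeurIPS*, 2020.

[8] P. Hitczenko. Comparison of moments for tangent sequences of random variables. *Probab. Theory Related Fields*, 1988.

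[9] Yu. M. Kabanov, R. Sh. Liptser, A. N. Shiryaev. On the variation distance for probability measures defined on a filtered space. *Probab. Theory Related Fields*, 1986.

[10] M. J. Klass. Precision bounds for the relative error in the approximation of $E|S_n|$ and extensions. *Ann. Probab.*, 1980.

[11] E. Lenglart. Relation de domination entre deux processus. *Ann. Inst. H. Poincaré B*, 1977.

[12] J. Li, X. Luo, M. Qiao. On generalization error bounds of noisy gradient methods for non-convex learning. *ICLR*, 2020.

[13] J. Negrea, M. Haghifam, G. K. Dziugaite, A. Khisti, D. M. Roy. Information-theoretic generalization bounds for SGLD via data-dependent estimates. *NeurIPS*, 2019.

[14] A. Pensia, V. Jog, P.-L. Loh. Generalization error bounds for noisy, iterative algorithms. *ISIT*, 2018.

[15] B. Rodríguez-Gálvez, G. Bassi, R. Thobaben, M. Skoglund. On random subset generalization error bounds and the stochastic gradient Langevin dynamics algorithm. arXiv:2010.10994.

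[16] B. Rodríguez-Gálvez, G. Bassi, R. Thobaben, M. Skoglund. Tighter expected generalization error bounds via Wasserstein distance. *NeurIPS*, 2021.

[17] D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.

[18] L. A. Shepp. A first passage problem for the Wiener process. *Ann. Math. Statist.*, 1967.

[19] T. Steinke, L. Zakynthinou. Reasoning about generalization via conditional mutual information. *COLT*, 2020.

[20] G. Wang. Sharp inequalities for the conditional square function of a martingale. *Ann. Probab.*, 1991.

[21] H. Wang, R. Gao, F. P. Calmon. Generalization bounds for noisy iterative algorithms using properties of additive noise channels. arXiv:2102.02976.

[22] A. Xu, M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*, 2017.

## A Proofs of Section 2

Let $\psi(y)=y-1-\log y\ge0$. For $\lambda,z>0$ define
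$$
a=\frac\lambda{e^\lambda-1},\qquad b=a+\lambda=ae^\lambda,\qquad F(z,\lambda)=\frac{\psi(az)}\lambda,
$$
and set $F(1,0)=0$.

**Lemma A.1.** *For all $\lambda,z>0$,*
$$
F(z,\lambda)\ge(1-z)_+,\qquad F(1,\lambda)\le\lambda/8,\qquad \partial_\lambda F(z,\lambda)\le1/8 .
$$

*Proof.* The two expressions for $b$ give $\psi(bz)=\psi(az)+\lambda(z-1)$. Hence $F=1-z+\psi(bz)/\lambda\ge1-z$. Since also $F\ge0$, the first claim follows.

Taking $z=1$ gives $\psi(a)=\psi(b)$. With $u=\lambda/2$, we have $(a+b)/2=u\coth u$ and $\sqrt{ab}=u/\sinh u$. Therefore
$$
\psi(a)=\psi(b)=\frac{\psi(a)+\psi(b)}2=(u\coth u-1)+\log\frac{\sinh u}u\le\frac{u^2}3+\frac{u^2}6=\frac{\lambda^2}8 .
$$
This proves the second claim.

Finally, $\lambda\,\partial_\lambda\log a=1-b$. Writing $y=az$, we get
$$
\lambda^2\partial_\lambda F=-\psi(y)+(1-b)(y-1)=\log y-b(y-1).
$$
The right side is largest at $y=1/b$, where it equals $\psi(b)\le\lambda^2/8$. ∎

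*Proof of Theorem 2.1.* All expectations are under $Q$, and we may assume $\mathbb E\sqrt K<\infty$. Put $\kappa_t=\mathrm{KL}(Q_{t|}\|P_{t|})$, which is almost surely finite. Let $r_t$ be the density of $P_{t|}$ divided by that of $Q_{t|}$, evaluated at $W_t$. Then $0<r_t<\infty$ almost surely, and
$$
\mathbb E^{\mathcal F_{t-1}}r_t\le1,\qquad \mathbb E^{\mathcal F_{t-1}}[-\log r_t]=\kappa_t.\tag{4}
$$
Let $L_t=r_1\cdots r_t$, with $L_0=1$. Every event $A$ satisfies $P(A)\ge\mathbb E[L_T\mathbf 1_A]$, so $\mathrm{TV}(Q,P)\le\mathbb E(1-L_T)_+$.

Define the predictable, nondecreasing sequence $\lambda_t=4\sqrt{\kappa_1+\dots+\kappa_t}$, with $\lambda_0=0$. On $\{\lambda_t=0\}$ we have $L_t=1$, so $F(L_t,\lambda_t)$ is well defined. On $\{\lambda_t>0\}$, (4) gives
$$
\mathbb E^{\mathcal F_{t-1}}F(L_t,\lambda_t)-F(L_{t-1},\lambda_t)\le\frac{\kappa_t}{\lambda_t}=\frac{\lambda_t^2-\lambda_{t-1}^2}{16\lambda_t}\le\frac{\lambda_t-\lambda_{t-1}}8 .
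$$
On $\{\lambda_t=0\}$ the first and last expressions are both zero. Lemma A.1 also gives
$$
F(L_{t-1},\lambda_t)-F(L_{t-1},\lambda_{t-1})\le\frac{\lambda_t-\lambda_{t-1}}8,
$$
by its third claim if $\lambda_{t-1}>0$ and by its second claim otherwise. Add the two inequalities, take expectations, and sum over $t$ to obtain
$$
\mathbb E(1-L_T)_+\le\mathbb EF(L_T,\lambda_T)\le\tfrac14\mathbb E\lambda_T=\mathbb E\sqrt K .
$$
A smaller constant here would give a smaller constant in Theorem 2.2, which is ruled out next. ∎

*Proof of Theorem 2.2.* Let $K^u$ denote $K$ computed with $Q^u$ in place of $Q$. By the triangle inequality and Theorem 2.1,
$$
\mathrm{TV}(Q^1,Q^2)\le Q^1\big[\sqrt{K^1}\big]+Q^2\big[\sqrt{K^2}\big]=2\,\mathbb E^{\mathcal G}\sqrt K.\tag{5}
$$
Taking expectations and using (1) proves the bound.

For optimality, let $Z$ be uniform on $\{\pm1\}$, $\mathcal W=\{-1,0,1\}$, and $\ell(z,w)=(1-zw)/2$. Write $\bar Z$ for the sample mean, so that $\mathrm{EGE}=\frac12\mathbb E[\bar ZW_T]$. Fix $p\in(0,1)$ and $T$, put $\alpha_t=(1-p)^{-t}$, and let $0<\delta<1/\alpha_T$.

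The algorithm starts at $0$, and the states $\pm1$ are absorbing. At step $t$ it moves from $0$ to $w\in\{\pm1\}$ with probability $p(1+\delta\alpha_t\bar Zw)/2$. The time $\sigma$ of this move is geometric and independent of the data. Since $\mathbb E\bar Z^2=1/n$,
$$
\mathrm{EGE}=\frac\delta{2n}\sum_{t=1}^Tp(1-p)^{t-1}\alpha_t=\frac\delta{2n}\cdot\frac{Tp}{1-p}.
$$

Let the prior run the same chain with $\mathbb E^{\mathcal G}\bar Z$ in place of $\bar Z$. With probability $1/2$ we have $Z_{1,J}=Z_{2,J}$, and then $K=0$. Otherwise the two means differ by $1/n$. In that case, as $\delta\to0$, each step $t\le\sigma\wedge T$ contributes $(1+o(1))\,p\delta^2\alpha_t^2/(2n^2)$ to $K$, and later steps contribute nothing. Using
$$
\sum_{t\le s}\alpha_t^2\le\frac{\alpha_s^2}{p(2-p)},\qquad \mathbb E\alpha_{\sigma\wedge T}=\frac{Tp}{1-p}+1,
$$
we find
$$
\mathbb E\sqrt{2K}\le(1+o(1))\,\frac{\delta}{2n\sqrt{2-p}}\Big(\frac{Tp}{1-p}+1\Big).
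$$
Let $\delta\to0$, then $T\to\infty$, then $p\to0$. The resulting lower bound on $\mathrm{EGE}/\mathbb E\sqrt{2K}$ tends to $\sqrt2$. ∎

## B Proofs of Section 3

Fix $Q^1$ and $Q^2$. Draw a uniform index $I\in\{1,2\}$ and then a trajectory from $Q^I$. Let
$$
M_t=\mathbb P(I=1\mid\mathcal F_t)-\mathbb P(I=2\mid\mathcal F_t).
$$
This is a martingale in $[-1,1]$ with $M_0=0$ and $\mathbb E|M_T|=D$, where $D=\mathrm{TV}(Q^1,Q^2)$.

Let $\rho_t=(Q^1_{t|}+Q^2_{t|})/2$. Write the densities of $Q^1_{t|}$ and $Q^2_{t|}$ with respect to $\rho_t$ as $1+\xi_t$ and $1-\xi_t$. With $g_\varepsilon(y)=y^2/(\varepsilon+|y|)$, we have $d_t(\varepsilon)=\rho_t[g_\varepsilon(\xi_t)]$.

**Lemma B.1.** *Let $\varepsilon>0$ and $\Delta M_t=M_t-M_{t-1}$. Then $\mathbb E^{\mathcal F_{t-1}}g_{2\varepsilon}(\Delta M_t)\le d_t(\varepsilon)$. If $|M_{t-1}|\le1/2$, then also $\mathbb E^{\mathcal F_{t-1}}g_\varepsilon(\Delta M_t)\ge\frac38d_t(\varepsilon)$.*

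*Proof.* Put $m=M_{t-1}$. If $|m|=1$, then $\Delta M_t=0$. Otherwise the next iterate has law $(1+m\xi_t)\rho_t$, and Bayes' rule gives $\Delta M_t=\xi_t(1-m^2)/(1+m\xi_t)$. Hence
$$
\mathbb E^{\mathcal F_{t-1}}g_\varepsilon(\Delta M_t)=\rho_t\Big[\frac{\xi_t^2(1-m^2)^2}{\varepsilon(1+m\xi_t)+|\xi_t|(1-m^2)}\Big].
$$
For the first claim, replace $\varepsilon$ by $2\varepsilon$ and use $2(1+m\xi_t)\ge2(1-|m|)\ge1-m^2$. For the second, the numerator is at least $\frac9{16}\xi_t^2$ and the denominator is at most $\frac32(\varepsilon+|\xi_t|)$. ∎

Let $H_\varepsilon(x)$ be the Huber function, equal to $x^2/(2\varepsilon)$ for $|x|\le\varepsilon$ and to $|x|-\varepsilon/2$ otherwise. Set $H_0(x)=|x|$. It is nonincreasing in $\varepsilon$ and satisfies $|x|-\varepsilon/2\le H_\varepsilon(x)\le|x|$.

For $\varepsilon>0$, put $R_\varepsilon(x,y)=H_\varepsilon(x+y)-H_\varepsilon(x)-H_\varepsilon'(x)y$. Since $H'_\varepsilon(x)$ is $x/\varepsilon$ clipped to $[-1,1]$,
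$$
R_\varepsilon(x,y)\le\int_0^{|y|}\Big(\frac v\varepsilon\wedge2\Big)dv\le2g_\varepsilon(y)\qquad\text{for all }x,\tag{6}
$$
$$
R_\varepsilon(x,y)\ge\int_0^{|y|}\Big(\frac v\varepsilon\wedge\frac12\Big)dv\ge\frac12g_\varepsilon(y)\qquad\text{for }|x|\le\varepsilon/2.\tag{7}
$$
The integral in (6) is $y^2/(2\varepsilon)$ for $|y|\le2\varepsilon$ and $2|y|-2\varepsilon$ beyond. The integral in (7) is $y^2/(2\varepsilon)$ for $|y|\le\varepsilon/2$ and $|y|/2-\varepsilon/8$ beyond. In each case the comparison with $g_\varepsilon$ follows on multiplying by $\varepsilon+|y|$.

*Proof of Theorem 3.1.* We begin with the upper bound. Let $\Lambda_t$ solve $\sum_{s\le t}d_s(\Lambda_t)=\Lambda_t$. This sequence is predictable, bounded and nondecreasing, with $\Lambda_0=0$ and $\Lambda_T=\Lambda$. Each map $\varepsilon\mapsto\varepsilon d_s(\varepsilon)$ is nondecreasing. Thus, when $\Lambda_t>0$,
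$$
d_t(\Lambda_t)=\Lambda_t-\sum_{s<t}d_s(\Lambda_t)\le\Lambda_t-\frac{\Lambda_{t-1}^2}{\Lambda_t}\le2(\Lambda_t-\Lambda_{t-1}).
$$
By (6) and Lemma B.1,
$$
\mathbb E^{\mathcal F_{t-1}}H_{2\Lambda_t}(M_t)\le H_{2\Lambda_t}(M_{t-1})+2d_t(\Lambda_t)\le H_{2\Lambda_{t-1}}(M_{t-1})+4(\Lambda_t-\Lambda_{t-1}).
$$
When $\Lambda_t=0$ we have $M_t=M_{t-1}$, and the same conclusion holds. So $H_{2\Lambda_t}(M_t)-4\Lambda_t$ is a supermartingale started at zero. Since $|x|\le H_{2\varepsilon}(x)+\varepsilon$, every stopping time $\sigma\le T$ satisfies $\mathbb E|M_\sigma|\le5\,\mathbb E\Lambda_\sigma$.

Take $\sigma=\max\{t:\Lambda_t\le1\}$, which is a stopping time by predictability. Then
$$
D\le\mathbb E|M_\sigma|+\mathbb P(\Lambda>1)\le6\,\mathbb E[\Lambda\wedge1].
$$

For the lower bound, fix $\varepsilon\in(0,1]$. Let $\sigma$ now be the first time that $|M_t|>\varepsilon/2$, or $T$ if there is none. Doob's inequality gives $\mathbb P(\sigma<T)\le2D/\varepsilon$. By (7) and Lemma B.1,
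$$
D\ge\mathbb E|M_\sigma|\ge\mathbb EH_\varepsilon(M_\sigma)\ge\frac3{16}\,\mathbb E\sum_{t\le\sigma}d_t(\varepsilon).
$$
We have $\Lambda\ge\varepsilon$ exactly when $\sum_{t\le T}d_t(\varepsilon)\ge\varepsilon$. Markov's inequality therefore yields
$$
\mathbb P(\Lambda\ge\varepsilon)\le\frac{2D}\varepsilon+\frac{16D}{3\varepsilon}\le\frac{8D}\varepsilon.\qquad∎
$$

*Proof of Theorem 3.2.* Fix a trajectory and apply Theorem 3.1 to the two product measures that define $V$. For these measures $\Lambda$ is a constant, equal to its value on the fixed trajectory. The upper bound gives $V\le6(\Lambda\wedge1)$. If $\Lambda>0$, the lower bound with $\varepsilon=\Lambda\wedge1$ gives $\Lambda\wedge1\le8V$, and this is trivial if $\Lambda=0$. Now insert both comparisons into Theorem 3.1 for $Q^1,Q^2$, using $\{V\ge\varepsilon\}\subseteq\{\Lambda\ge\varepsilon/6\}$. ∎

*Proof of Corollary 3.3.* Average Theorem 3.1 over $\mathcal G$. This gives $\mathrm{Adv}\le6\,\mathbb E[\Lambda\wedge1]$ and
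$$
\mathbb E[\Lambda\wedge1]=\int_0^1\mathbb P(\Lambda\ge\varepsilon)\,d\varepsilon\le8\int_0^1\Big(1\wedge\frac{\mathrm{Adv}}\varepsilon\Big)d\varepsilon=8\,\mathrm{Adv}\log\frac e{\mathrm{Adv}}.\tag{8}
$$
Together with (1), this is the claim. ∎

*Proof of Theorem 3.4.* Condition on $\mathcal G$, so that $I=U_J$, and assume $\mathbb E\sqrt K<\infty$. The sum $\mathrm{KL}(Q^1_{t|}\|\cdot)+\mathrm{KL}(Q^2_{t|}\|\cdot)$ is minimized at $\rho_t$. Also, $(1+x)\log(1+x)+(1-x)\log(1-x)\ge x^2$ on $[-1,1]$. Hence
$$
\mathrm{KL}(Q^1_{t|}\|P_{t|})+\mathrm{KL}(Q^2_{t|}\|P_{t|})\ge\rho_t[\xi_t^2].\tag{9}
$$
Let $K^u_t$ be the partial sums of $K^u$. By (2) and (9), $\Lambda_t\le\sqrt{K^1_t}+\sqrt{K^2_t}$.

Let $\sigma$ be the first time that $|M_t|>1/2$, or $T$ if there is none. The event $\{t\le\sigma\}$ and the increments $\sqrt{K^u_t}-\sqrt{K^u_{t-1}}$ are predictable. On that event, $\mathbb P(I=u\mid\mathcal F_{t-1})\ge1/4$ for both $u$, and in particular both increments are almost surely finite. Summing the increments gives
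$$
\mathbb E\sqrt K\ge\mathbb E\sqrt{K^I_\sigma}\ge\tfrac14\,\mathbb E\Big[\sqrt{K^1_\sigma}+\sqrt{K^2_\sigma}\Big]\ge\tfrac14\,\mathbb E\Lambda_\sigma .
$$
By Doob's inequality and (5), $\mathbb P(\sigma<T)\le2D\le4\,\mathbb E\sqrt K$. Since $\Lambda\wedge1\le\Lambda_\sigma+\mathbf 1\{\sigma<T\}$, the result follows on averaging over $\mathcal G$. ∎

*Proof of Proposition 3.5.* Let $n=1$ and let $Z$ be uniform on $\{\pm1\}$. On input $z$, draw $N\in[T]\cup\{\infty\}$ with $\mathbb P(N=t)=2^{-t}(1+z\delta)$ for $t\le T$. Set $W_t=N$ if $N\le t$, and $W_t=0$ otherwise. The event $N=\infty$ has probability $\delta^2$ for $z=1$ and $2\delta-\delta^2$ for $z=-1$.

The two trajectory laws are at distance $2\delta(1-\delta)$, and the two supersample points differ with probability $1/2$. Thus $\mathrm{Adv}=\delta(1-\delta)$. The loss $\ell(1,w)=\mathbf 1\{w=0\}$, $\ell(-1,w)=\mathbf 1\{w\ne0\}$ gives the same value for $\mathrm{EGE}$.

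For $t\le T$, the probability $\mathbb P(N=t\mid N\ge t)$ is at least $1/2$ when $z=1$. When $z=-1$ it is at most $1/(2+\delta2^t)\le1/2-\delta2^t/6$. So if the supersample points differ, then $V\ge\delta2^t/6$ on $\{N=t\}$, an event of $\bar Q$-probability $2^{-t}$. This gives $\mathbb EV\ge\delta T/12$.

Finally, suppose that the supersample points differ, and apply (9) with the whole trajectory treated as one step. The outcome $N=\infty$ alone contributes $\delta(1-\delta)^2$ to the right side. By the chain rule, the bound of Theorem 1.1 equals $\mathbb E\sqrt{2\,\mathrm{KL}(Q\|P)}$. Using $\sqrt x+\sqrt y\ge\sqrt{x+y}$, this is at least $\frac14\sqrt{2\delta}\,(1-\delta)\ge\sqrt\delta/6$. ∎

## C Proofs of Section 4

We use the following result of Davis [5]. He states it for stopped Brownian motion, and it extends to continuous martingales by time change.

**Theorem C.1** (Davis). *A bounded continuous martingale with $M_0=0$ satisfies $\mathbb E|M_T|\le\nu\,\mathbb E\langle M\rangle_T^{1/2}$.*

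*Proof of Theorem 4.1.* The prior of [7] takes an LD step in which the two candidate gradients at index $J$ have weights $\theta(\Delta Y_t)$ and $1-\theta(\Delta Y_t)$. The formula for the divergence between Gaussians gives $K=A_\theta/2$, so (a) follows from Theorem 2.2.

For (b) and (c), condition on $\mathcal G$ and write $D=\mathrm{TV}(Q^1,Q^2)$. Let $s=1$ if $U_J=1$ and $s=-1$ otherwise. Let $\mu_t$ be the average of the two candidate means of $W_{t+1}$. Then
$$
W_{t+1}=\mu_t+\sqrt{2\eta_t/\beta_t}\,(sv_t+\omega_t),\qquad v_t=-\frac{\sqrt{\beta_t\eta_t}}{2\sqrt2\,n}\,\zeta_t,\qquad\|v_t\|^2=\frac{\gamma_t}4 .
$$
Realize $\omega_t$ as $B_{t+1}-B_t$ for a Brownian motion $B$, and define $X$ on $[0,T]$ by $X_0=0$ and $dX_u=sv_{\lfloor u\rfloor}\,du+dB_u$. The iterates up to time $t$ and the values $X_1,\dots,X_t$ determine each other.

By Bayes' rule, the conditional mean of $s$ given $X$ up to time $u$ is
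$$
M_u=\tanh\int_0^u\langle v_{\lfloor r\rfloor},dX_r\rangle .
$$
This is a bounded continuous martingale in the filtration of $X$. Its final value is a function of the iterates, so $\mathbb E|M_T|=D$. With $\tau_u=\int_0^u\gamma_{\lfloor r\rfloor}\,dr$, Itô's formula gives
$$
d\langle M\rangle_u=\tfrac14(1-M_u^2)^2\,d\tau_u.\tag{10}
$$
In particular $\langle M\rangle_T\le\tau/4$, and Theorem C.1 proves (b).

Stopping $M$ when $\tau_u$ reaches $1$ gives, in the same way,
$$
D\le\tfrac\nu2\,\mathbb E[\sqrt\tau\wedge1]+\mathbb P(\tau\ge1)\le\tfrac53\,\mathbb E[\sqrt\tau\wedge1].
$$
Averaging over $\mathcal G$ yields the first inequality in (c).

For the second, fix $\varepsilon\in(0,1]$. Let $\sigma$ be the first time that $|M_u|=\varepsilon/3$, or $T$ if there is none. Then $\mathbb P(\sigma<T)\le3D/\varepsilon$. By (10),
$$
\tfrac{16}{81}\,\mathbb E\tau_\sigma\le\mathbb E\langle M\rangle_\sigma=\mathbb EM_\sigma^2\le\tfrac\varepsilon3\,D .
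$$
Hence $\mathbb P(\sqrt\tau\ge\varepsilon)\le(3+\frac{27}{16})D/\varepsilon\le5D/\varepsilon$. Average over $\mathcal G$ and integrate as in (8). ∎

The proof of Theorem 4.2 uses the square-root boundaries studied in [5, 18].

**Lemma C.2.** *Let $0<c<\nu$, and let $G_t$ be a random walk from $0$ with standard Gaussian steps. There are $T$ and thresholds $b_0,\dots,b_{T-1}\in(0,\infty)$ such that $\mathbb E|G_\sigma|>c\,\mathbb E\sqrt\sigma$, where $\sigma$ is the first $t<T$ with $|G_t|>b_t$, or $T$ if there is none.*

*Proof.* Choose $a\in(c,\nu)$. For a real Brownian motion $B$, let $\varrho=\inf\{u\ge1:|B_u|>a\sqrt u\}$. The function $h$ satisfies $h''-yh'+h=0$, so $\sqrt u\,h(B_u/\sqrt u)$ is a local martingale for $u\ge1$. Moreover, $0<h(a)\le h\le1$ on $[-a,a]$. Optional stopping on the event $\{|B_1|\le a\}$ gives
$$
h(a)\,\mathbb E\big[\sqrt{\varrho\wedge u};\,|B_1|\le a\big]\le1\qquad\text{for all }u\ge1.
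$$
Off this event $\varrho=1$, so $\mathbb E\sqrt\varrho<\infty$. Since $|B_\varrho|\ge a\sqrt\varrho$, a large enough integer $u$ satisfies
$$
\mathbb E|B_{\varrho\wedge u}|\ge a\,\mathbb E[\sqrt\varrho;\,\varrho\le u]>c\,\mathbb E\sqrt{\varrho\wedge u}.
$$

Now restrict the infimum that defines $\varrho$ to multiples of $1/N$. The resulting times converge to $\varrho$, because the set of times in that infimum is relatively open in $[1,\infty)$. By dominated convergence, the strict inequality between the outer terms persists for large $N$.

Set $G_t=\sqrt N B_{t/N}$ and $T=Nu$. This proves the claim with $b_t=a\sqrt t$ for $t\ge N$ and $b_t=\infty$ for $t<N$. By dominated convergence again, the infinite thresholds can be replaced by large finite ones. ∎

*Proof of Theorem 4.2.* We may assume $c>0$. Take $T$ and $(b_t)$ from Lemma C.2. Extend the thresholds to a positive, bounded, continuous, piecewise linear function $b$ on $\mathbb R$, with finitely many pieces, such that $b(v)=b_t$ for $|v-t|\le1/4$.

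Write $w=(x,r)$, where $r$ will serve as a clock. For $\Gamma\ge1$, let $\varphi(w)$ be $x$ clipped to $[-b(r/\Gamma),b(r/\Gamma)]$. Let $Z$ be uniform on $\{\pm1\}$, and set $W_0=0$, $\eta_t=1$, $\beta_t=2$, and
$$
\tilde\ell(z,w)=-\Gamma r-\Gamma\big(|x|-b(r/\Gamma)\big)_+-\delta z\,\varphi(w),\qquad
\ell(z,w)=\frac{1-z\,\mathrm{sign}(x)}2 .
$$
The gradients exist almost surely along the run, and $\|\nabla\varphi\|$ is bounded uniformly in $\Gamma$.

We first let $\delta\to0$. Let $\mathbb E_0$ refer to the process with $\delta=0$, which ignores the data. Put
$$
\Xi=\sum_{t<T}\langle\nabla\varphi(W_t),\omega_t\rangle,\qquad C=\sum_{t<T}\|\nabla\varphi(W_t)\|^2 .
$$
Given a sample with mean $\bar Z$, the trajectory has density $\exp(\delta\bar Z\,\Xi-\delta^2\bar Z^2C/2)$ with respect to its law at $\delta=0$. Since $\nabla\varphi$ is bounded, we may differentiate under the expectation to get
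$$
\mathrm{EGE}=\tfrac12\mathbb E[\bar Z\,\mathrm{sign}(x_T)]=\frac\delta{2n}\,\mathbb E_0[\Xi\,\mathrm{sign}(x_T)]+o(\delta).
$$
Also $\sqrt{A_{1/2}}=\delta|Z_{1,J}-Z_{2,J}|\sqrt C/(2n)$ and $\mathbb E|Z_{1,J}-Z_{2,J}|=1$. Therefore
$$
\lim_{\delta\downarrow0}\frac{\mathrm{EGE}}{\mathbb E\sqrt{A_{1/2}}}=\frac{\mathbb E_0[\Xi\,\mathrm{sign}(x_T)]}{\mathbb E_0\sqrt C}.\tag{11}
$$

We now let $\Gamma\to\infty$. Suppose $\Gamma>4\max b$, and consider the process with $\delta=0$ on the event $\sum_t\|\omega_t\|<\Gamma/4$. By induction $|r_t/\Gamma-t|<1/4$, so $b(r/\Gamma)$ equals $b_t$ in a neighborhood of $W_t$ for each $t<T$. The first coordinate thus obeys
$$
x_{t+1}=x_t+\Gamma\,\mathrm{sign}(x_t)\mathbf 1\{|x_t|>b_t\}+\omega_{t,1}.
$$
It follows the walk $G_t=\sum_{j<t}\omega_{j,1}$ until time $\sigma$. After that it keeps its sign and stays beyond all the thresholds. Hence $\nabla\varphi(W_t)=(1,0)\,\mathbf 1\{t<\sigma\}$, which gives $\Xi\,\mathrm{sign}(x_T)=|G_\sigma|$ and $C=\sigma$.

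The probability of this event tends to one as $\Gamma\to\infty$. By dominated convergence, the right side of (11) tends to $\mathbb E|G_\sigma|/\mathbb E\sqrt\sigma>c$. Choosing $\Gamma$ large and then $\delta$ small completes the proof. ∎
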